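# HOW RARE CAN A CELL TYPE BE? THE DETECTION BOUNDARY OF NEGATIVE BINOMIAL FACTOR MODELS ON A FIXED GENE PANEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cell atlases are enlarged in order to find rare cell types, yet the standard guarantees for count factor models cover only strong factors. We determine how rare a type can be and still receive a factor. The setting is a negative binomial factor model with a fixed number $p$ of genes, bounded log-means and dispersions, and $n\to\infty$ cells. The dimension, loadings, dispersions and score distribution are all unknown. The answer is governed by the *visibility* of a subpopulation, the mean square of its posterior probability given one cell's counts. Under random sampling, a subpopulation of visibility $o(1/n)$ is undetectable even with every parameter known. A penalized Kiefer–Wolfowitz likelihood matches this limit in exponent: the cells farther than any fixed distance from its fitted factor space have visibility at most $n^{-1+o(1)}$. For one fixed type outside the factor space of a fixed background, the boundary is $n^{1/\max(2,r)+o(1)}$ cells, where $r$ is an explicit measure of marker over-expression. For almost every background loading matrix with $1\le L\le p-2$ factors, we also find the worst-case number of cells needed, $\sqrt n\exp\{(\log n)^{L/(p-1)+o(1)}\}$.

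## 1 INTRODUCTION

Single-cell atlases grow by adding cells, while the gene panel and the depth per cell stay roughly the same. The added cells matter most for populations that a small experiment would miss. A factor model can represent such a population only if its factor space passes near that population's profile. Choosing the dimension therefore decides which rare types survive.

RIPPLE (Anonymous, 2027) makes this question concrete. It is a negative binomial (NB) factor model that selects its own dimension, and on an atlas of 585k cells it separates types with as few as 28 members. Its theory, like that of Chen & Li (2022), requires every factor to have strength (squared singular value) far above $(n+p)\log(np)$, up to the form of the logarithm. A type of $m$ cells at distance $\Delta$ from the factor space of the other cells adds strength at most $m\Delta^2$. For bounded $\Delta$ the condition thus fails at every abundance. The paper calibrates its detection floor on a Gaussian model and notes that it has no converse for counts (its Remark 5).

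Two obstacles arise on a fixed panel. (i) *No cell can be located.* Each cell supplies a bounded amount of information about its own scores (Neyman & Scott, 1948). (ii) *The background is infinite-dimensional.* A slight change in the distribution of the common cells might imitate the rare ones.

Existing theory does not overcome both. *Sparse mixture detection* gives sharp boundaries against a known null (Ingster, 1997; Donoho & Jin, 2004; Cai & Wu, 2014), including for Poisson counts (Arias-Castro & Wang, 2015). *Functional differencing* removes an arbitrary latent distribution through exact or approximate moment conditions (Bonhomme, 2012; Dhaene & Weidner, 2023), but it targets common parameters. *Identification theory* shows that obstacle (ii) can be fatal. With finitely many binary responses and generic loadings, a change of score distribution absorbs a sufficiently weak factor exactly (Cui & Xu, 2026, Proposition 1).

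We show that for NB counts with bounded parameters, an unknown low-rank background costs nothing in the exponent. Among subpopulations separated from the factor space by a fixed distance, a single likelihood rule finds those that an oracle could find with polynomial slack (Theorems 1 and 2). No condition is placed on the loadings or on the shape of the score distribution. This gives an explicit detection boundary (Theorem 3). Theorem 4 measures the subpolynomial cost that remains for generic loadings, and shows that the cost can be polynomial when the background is full-dimensional.

The proof constructs a nonnegative polynomial of the gene means that nearly vanishes on the factor space. An NB version of the formula of Robbins (1956) turns it into a difference operator that nearly annihilates every low-rank count distribution, in the bulk and in the tails. Unknown dispersions are controlled by the same polynomial, because a change of dispersion acts like a rare subpopulation. Several ingredients are borrowed. The sampling argument follows the weighted-polynomial idea of Mhaskar & Saff (1985) and is related to Rakhmanov (2007). Coman & Poletsky (2010) connected Diophantine approximation with polynomials on exponential curves. Lower bounds by duality and complex analysis appear in Polyanskiy et al. (2017).

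### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\Pi_E$ for orthogonal projection onto $E$. For $k\in\mathbb Z^p$, $\mu^k=\prod_j\mu_j^{k_j}$. The squared Hellinger distance is $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Two sequences of populations are *indistinguishable* if the total variation distance between the laws of $n$ i.i.d. count vectors from each tends to zero.

## 2 The fixed-panel factor model

Fix $p\ge2$, a box $\mathcal B=[-B,B]^p$ with $B>0$, and $\Theta=[\theta_-,\theta_+]^p$ with $\theta_->0$. A cell has a log-mean profile $\eta\in\mathcal B$ and independent counts

$$Y_j\sim\mathrm{NB}(\mu_j,\theta_j),\qquad \mu_j=e^{\eta_j},\qquad \operatorname{Var}Y_j=\mu_j+\mu_j^2/\theta_j,$$

with $\theta\in\Theta$. Call this law $P_{\theta,\eta}$. A *population* is a probability measure $G$ on $\mathcal B$, and $P_{\theta,G}=\int P_{\theta,\eta}\,dG(\eta)$. We observe $Y_1,\dots,Y_n$ i.i.d. from $P_{\theta,G}$, where $G$ may depend on $n$.

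**Factor spaces.** With gene intercepts, cell intercepts and $\ell$ factors, the profiles are

$$\eta_i=\beta+\gamma_i\mathbf 1+\alpha^\top W_i .$$

This is RIPPLE's mean model with intercept-only designs, the offset being absorbed in $\gamma_i$. The profiles lie on an *$\ell$-flat*: a set $\beta+E$, where $E$ is a subspace of dimension $\ell+1$ containing $\mathbf 1$. The only $(p-1)$-flat is $\mathbb R^p$.

**Selecting the dimension.** Following Kiefer & Wolfowitz (1956), we maximize the likelihood over the population as well as the parameters:

$$\mathcal L_\ell=\max\Big\{\sum_{i}\log P_{\theta',G'}(Y_i):\ \theta'\in\Theta,\ G'\text{ a population supported on some }\ell\text{-flat}\Big\}.$$

The maximum exists by compactness. Set

$$\widehat L=\min\{\ell:\ \mathcal L_\ell\ge\mathcal L_{p-1}-(\log n)^{p+2}\}.\tag{1}$$

Let $(\widehat\theta,\widehat G)$ be a maximizer at $\ell=\widehat L$, and let $\widehat S$ be an $\widehat L$-flat carrying $\widehat G$. The rule uses no knowledge of the number, abundance or profiles of the rare types.

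**Visibility.** For a Borel set $A\subset\mathcal B$, define under the true $(\theta,G)$

$$\mathcal V(A)=\mathbb E\big[\mathbb P(\eta\in A\mid Y)^2\big]=\sum_y\frac{\big(\int_AP_{\theta,\eta}(y)\,dG\big)^2}{P_{\theta,G}(y)}.$$

Then $G(A)^2\le\mathcal V(A)\le G(A)$, and $\sqrt{\mathcal V}$ is monotone and subadditive. Visibility is near the upper end when the cells of $A$ can be recognized one at a time. It is near the lower end when they only shift the histogram of counts.

## 3 Theoretical guarantees

We begin with a limit that applies to every method. All proofs are in Appendix A.

**Proposition 1** (invisible cells cannot be detected). *Let $G^-$ be $G$ conditioned on the complement of $A$. If $\mathcal V(A)\le1/4$, then $H^2(P_{\theta,G},P_{\theta,G^-})\le4\mathcal V(A)$. Hence $G$ and $G^-$ are indistinguishable whenever $n\mathcal V(A)\to0$.*

Deleting $A$ is a crude way to hide it. A low-rank model may also move its flat, change the dispersions and redistribute all the other cells. The first theorem says that these freedoms gain almost nothing. Write $A_\Delta(S)=\{\eta\in\mathcal B:\operatorname{dist}(\eta,S)>\Delta\}$.

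**Theorem 1** (a low-rank background cannot imitate visible cells). *For all $\Delta,\varepsilon>0$ there are $\rho,c>0$, depending only on $(p,B,\Theta,\Delta,\varepsilon)$, with the following property. For every flat $S$, all $\theta,\theta'\in\Theta$, every population $G$, and every population $G'$ supported within distance $\rho$ of $S$,*

$$H^2(P_{\theta,G},P_{\theta',G'})\ \ge\ c\,\mathcal V\big(A_\Delta(S)\big)^{1+\varepsilon}.$$

The competing population need only be approximately low-rank. To state the consequence for selection, let $L_\Delta(v)$ be the least $\ell$ for which some $\ell$-flat $S$ has $\mathcal V(A_\Delta(S))\le v$. It counts the factors needed to come within $\Delta$ of all cells, apart from a set of visibility $v$.

**Theorem 2** (no visible cell type is lost). *Fix $\Delta,\varepsilon>0$. With probability tending to one, uniformly over $\theta\in\Theta$ and all populations $G$,*

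$$\mathcal V\big(A_\Delta(\widehat S)\big)\le n^{-1+\varepsilon}\qquad\text{and}\qquad L_\Delta(n^{-1+\varepsilon})\le\widehat L\le L_0(n^{-1}).$$

*The same holds for arbitrary nonrandom profiles $\eta_1,\dots,\eta_n\in\mathcal B$, with $G$ their empirical distribution.*

In particular the rule does not over-select. Since $\mathcal V(A)\ge G(A)^2$, it leaves at most a fraction $n^{-1/2+\varepsilon/2}$ of the population farther than $\Delta$ from $\widehat S$. Types with over-expressed markers can be much rarer, as the next theorem shows.

Fix $\theta$, a background population $G_0$, and distinct profiles $\eta^1,\dots,\eta^T\in\mathcal B$ outside its support. Let

$$G=\Big(1-\sum_t n^{b_t-1}\Big)G_0+\sum_t n^{b_t-1}\delta_{\eta^t},\qquad 0<b_t<1,$$

so type $t$ has $n^{b_t}$ cells on average. For $x\in[0,\infty)^p$ put

$$a_j(\eta)=\log(1+\theta_je^{-\eta_j}),\qquad h(x)=\min_{\eta\in\operatorname{supp}G_0}x\cdot a(\eta),\qquad u_t(x)=b_t-x\cdot a(\eta^t),$$

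$$v_t=\max_{x\in[0,\infty)^p}\Big[2u_t(x)-\max\{1-h(x),\,u_1(x),\dots,u_T(x)\}\Big].$$

**Theorem 3** (the detection boundary). *Let $S^*$ be the smallest flat containing $\operatorname{supp}G_0$ and every $\eta^t$ with $v_t>0$, and let it be an $L^*$-flat.*

*(a) If no $v_t$ equals zero, then $\mathbb P(\widehat L=L^*)\to1$, and $\operatorname{dist}(\eta^t,\widehat S)\to0$ in probability whenever $v_t>0$.*

*(b) The population with all types having $v_t<0$ removed is indistinguishable from $G$.*

*(c) If $T=1$, then $v_1$ has the sign of $b_1-1/\max(2,r)$, where*

$$r=\max_{x\in[0,\infty)^p\setminus\{0\}}\frac{h(x)}{x\cdot a(\eta^1)}.$$

A single type off the background's flat therefore receives its own factor when $b_1>1/\max(2,r)$. When $b_1<1/\max(2,r)$, no test detects it, even one told $\theta$, $G_0$ and $\eta^1$.

For example, let one gene have $\theta_j=1$, mean at most 1 in the background and mean 10 in the rare type. Then $r\ge\log2/\log1.1>7$, so $n^{1/7}$ cells suffice asymptotically. If instead some background profile is at least $\eta^1$ in every gene, then $r\le1$ and the boundary is $n^{1/2}$.

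These results leave a factor $n^{o(1)}$ open. Let $1\le L\le p-2$, $\kappa=L/(p-1)$ and $\Lambda=\mathbb Z^p\cap\mathbf 1^\perp$. Call an $L$-flat $\beta+E$ *generic* if $E$ contains no $e_j$ and, for some $c>0$,

$$|\Pi_Ek|\ge c\,|k|^{1-1/\kappa}\log^{-2}(2+|k|)\qquad\text{for all }k\in\Lambda\setminus\{0\}.\tag{2}$$

Lebesgue-almost every loading matrix gives a generic flat (§A.6). Put

$$\pi_n^\pm=n^{-1/2}\exp\big\{(\log n)^{\kappa}(\log\log n)^{\pm(2L+3)}\big\}.$$

**Theorem 4** (the price of an unknown background). *Fix $\theta\in\Theta$ and a generic $L$-flat $S$.*

*(a) Fix $\Delta>0$ and a population $G_0$ such that $S$ is the smallest flat containing its support. Let $G=(1-\pi_n)G_0+\pi_nR_n$, where $R_n$ is any population on $A_\Delta(S)$ and $\pi_n^+\le\pi_n\le1/2$. Then $\mathbb P(\widehat L>L)\to1$.*

*(b) Let $\eta^\circ\in S$ be interior to $\mathcal B$, and let $\eta^*\in\mathcal B\setminus S$ satisfy $a_j(\eta^\circ)<2a_j(\eta^*)$ for all $j$. Let $G_0$ be uniform on a sufficiently small ball of $S$ around $\eta^\circ$. Then $(1-\pi_n^-)G_0+\pi_n^-\delta_{\eta^*}$ is indistinguishable from a sequence of populations supported on that ball, with the same $\theta$.*

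*(c) If the ball in (b) is replaced by a sufficiently small $p$-dimensional ball, the conclusion holds with $n^{-1/2+c}$ in place of $\pi_n^-$, for some $c>0$.*

An oracle who knows $G_0$ detects the type in (b) as soon as its frequency is $\gg n^{-1/2}$. Not knowing $G_0$ thus multiplies the required abundance by $\exp\{(\log n)^{\kappa+o(1)}\}$, which exceeds every power of $\log n$. Part (c) shows that low rank is what keeps this cost subpolynomial. It also shows that $\rho$ in Theorem 1 must depend on $\varepsilon$.

## 4 Discussion

On a fixed panel, the strength of a factor does not decide whether it can be found. Two rare types with equal abundance and equal distance from the factor space can fall on opposite sides of the boundary. Visibility does decide it, up to subpolynomial factors, for types at a fixed distance from the factor space.

Three questions remain. (i) *Growing panels:* our constants depend on $p$, and the transition to the spectral regime is open. (ii) *Computation:* we do not know whether a variational fit with a learned score prior attains the boundary. (iii) *Labeling cells:* placing a type's profile in the factor space does not say which cells belong to it.

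## REFERENCES

Anonymous. RIPPLE: A self-dimensioning factor model for single-cell transcriptomics. Under review, ICLR 2027.

E. Arias-Castro and M. Wang. The sparse Poisson means model. *Electronic Journal of Statistics*, 2015.

S. Bonhomme. Functional differencing. *Econometrica*, 2012.

T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory*, 2014.

Y. Chen and X. Li. Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika*, 2022.

D. Coman and E. Poletsky. Polynomial estimates, exponential curves and Diophantine approximation. *Mathematical Research Letters*, 2010.

C. Cui and G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.

G. Dhaene and M. Weidner. Approximate functional differencing. arXiv:2301.13736, 2023.

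D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 1956.

H. Mhaskar and E. Saff. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1985.

J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

E. Rakhmanov. Bounds for polynomials with a unit discrete norm. *Annals of Mathematics*, 2007.

H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.

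## A THEORY

### A.1 Setting

Constants $C,c>0$ may change between lines. Through §A.4 they depend only on $(p,B,\Theta)$. A polynomial $f$ in $\mu$ is also regarded as a function of $\eta=\log\mu$. For an integer $K\ge1$, it has *size $K$* if its degree is at most $K$ and the absolute values of its coefficients sum to at most $e^K$. Sizes add under multiplication. With $q_j=\mu_j/(\mu_j+\theta_j)=e^{-a_j(\eta)}$,

$$P_{\theta,\eta}(y)=\prod_j\binom{y_j+\theta_j-1}{y_j}(1-q_j)^{\theta_j}q_j^{y_j}.\tag{3}$$

In particular $ce^{-C|y|}\le P_{\theta,G}(y)\le Ce^{-c|y|}$.

We use four classical facts.

**(F1)** A real polynomial of degree $D$ bounded by 1 on $[-1,1]$ is bounded by $4^D$ on $[-2,2]$ (Chebyshev). Its derivative at $u\in(-1,1)$ is at most $D/\sqrt{1-u^2}$ in absolute value (Bernstein).

**(F2)** Let $U$ be the smallest subspace that contains a subspace $N$ and is spanned by integer vectors. Then $N+(\mathbb Z^p\cap U)$ is dense in $U$ (Kronecker).

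**(F3)** If a symmetric convex body $\mathcal C$ contains no nonzero point of a full-rank lattice $\Lambda$, then the $\Lambda$-translates of $(C_\Lambda/\operatorname{vol}\mathcal C)\,\mathcal C$ cover the space. Indeed, the successive minima are at least 1, Minkowski's second theorem bounds their product, and the covering radius is at most their sum.

**(F4)** Let $\mathcal O\subset\mathbb C^d$ be open and connected, $\mathcal A\subset\mathcal O\cap\mathbb R^d$ a closed ball, and $\mathcal K\subset\mathcal O$ compact. There are $C,c>0$, depending on these sets, such that $\sup_{\mathcal K}|f|\le C\|f\|_{L^1(\mathcal A)}^c$ for all holomorphic $f$ bounded by 1 on $\mathcal O$. To see this, use Cauchy's gradient bound to pass to $\sup_{\mathcal A}|f|$. The two-constants theorem in each variable then reaches a small polydisc, and a chain of three-circles inequalities reaches $\mathcal K$.

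### A.2 Preliminary lemmas

Let $c_m(\vartheta)=\prod_{i=0}^{m-1}(1+i/\vartheta)$. The falling factorial moments of $Y\sim\mathrm{NB}(\mu,\vartheta)$ are $\mathbb E\,Y^{\underline m}=c_m(\vartheta)\mu^m$.

**Lemma 1** (identifiability). *The map $(\theta,G)\mapsto P_{\theta,G}$ has a uniformly continuous inverse, for the Hellinger distance on laws and the Wasserstein distance on populations.*

*Proof.* The map is continuous on a compact space, so injectivity suffices. The counts are conditionally Poisson with intensities $\mu_j\Gamma_j/\theta_j$, where the $\Gamma_j\sim\mathrm{Gamma}(\theta_j)$ are independent. The generating function of $Y$ gives the Laplace transform of the intensities on $[0,1]^p$, and hence their law. The $j$th intensity has a finite moment of order $-s$ exactly when $s<\theta_j$. This identifies $\theta$. The factorial moments then give all moments of the bounded vector $\mu$. ∎

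**Lemma 2** (the likelihood fit). *With probability tending to one, uniformly and under either sampling scheme of Theorem 2:*

*(a) $H^2(P_{\theta,G},P_{\widehat\theta,\widehat G})\le C(\log n)^{p+2}/n$;*

*(b) $\widehat L\le\ell$ whenever some model $Q$ on an $\ell$-flat has $H^2(P_{\theta,G},Q)\le4/n$.*

*Proof.* Let $P=P_{\theta,G}$ and let $\bar P$ be the empirical law. Then $\bar P(y)$ has mean $P(y)$ and variance at most $P(y)/n$. Hence

$$\mathbb E H^2(\bar P,P)\le\sum_y\min\{1/n,\,2P(y)\}\le C(\log n)^p/n.$$

So with probability tending to one, $H^2(\bar P,P)\le(\log n)^{p+1/2}/n$ and $\max_i|Y_i|\le C\log n$. On this event every model $Q$ has $\bar P/Q\le n^C$. Since $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$,

$$H^2(\bar P,Q)\le\mathrm{KL}(\bar P\|Q)\le C(\log n)H^2(\bar P,Q).$$

The log-likelihood of $Q$ is $-n\,\mathrm{KL}(\bar P\|Q)$ plus a term free of $Q$. For $Q$ as in (b), and for $Q=P$, we get $n\,\mathrm{KL}(\bar P\|Q)\le C(\log n)^{p+3/2}$. Since KL is nonnegative, this proves (b). By (1), the selected fit has $n\,\mathrm{KL}\le2(\log n)^{p+2}$, which proves (a). ∎

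Define an operator on polynomials, displaying only the $j$th argument:

$$\mathcal D_jf=\int_0^1\big[f(\mu_j)-f(u\mu_j)\big]\frac{u^{\theta_j-1}}{1-u}\,du-\frac{\mu_j}{\theta_j}\,\partial_{\mu_j}f.$$

It multiplies $\mu^k$ by $\sum_{i<k_j}(\theta_j+i)^{-1}-k_j/\theta_j=(\log c_{k_j})'(\theta_j)$, which is at most $Ck_j$ in absolute value.

From here on $H=H(P_{\theta,G},P_{\theta',G'})$. Given a set $I$ of genes, $\tau=\max_{j\in I}|\theta_j'-\theta_j|$.

**Lemma 3** (comparison of moments). *If $f$ has size $K$ and depends only on $(\mu_j)_{j\in I}$, then*

$$\Big|\int f\,dG-\int f\,dG'-\sum_{j\in I}(\theta'_j-\theta_j)\int\mathcal D_jf\,dG'\Big|\le e^{CK}(H+\tau^2).$$

*Proof.* It suffices to treat $f=\mu^k$ of degree at most $K$. Let $Z=\prod_jY_j^{\underline{k_j}}/c_{k_j}(\theta_j)$. Exponential tails give $\mathbb E Y_j^{2m}\le C^m(2m)!$, and $c_m(\theta_j)\ge m!/C^m$. Hence $\mathbb EZ^2\le e^{CK}$ under both laws. By Cauchy–Schwarz the two means of $Z$ differ by at most $e^{CK}H$.

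These means are $\int\mu^kdG$ and $R(\theta')\int\mu^kdG'$, where $R(\theta')=\prod_{j\in I}c_{k_j}(\theta_j')/c_{k_j}(\theta_j)$. The first two derivatives of $\log R$ are $O(K)$ on $\Theta$, so the second derivatives of $R$ are at most $e^{CK}$. Expand $R$ to first order at $\theta$. ∎

*Proof of Proposition 1.* Let $\pi=G(A)\le1/2$, $P=P_{\theta,G}$ and $P_A=\int_AP_{\theta,\eta}\,dG$. Then $P_{\theta,G^-}-P=(\pi P-P_A)/(1-\pi)$. Therefore

$$H^2(P,P_{\theta,G^-})\le\chi^2(P_{\theta,G^-}\|P)=\frac{\mathcal V(A)-\pi^2}{(1-\pi)^2}\le4\mathcal V(A).$$

Squared Hellinger distance is subadditive over independent cells. ∎

### A.3 A polynomial that nearly vanishes on a flat

Let $\mathcal B^+=[-3B-2,3B+2]^p$, and let $S=\beta+E$ meet $\mathcal B^+$, with $\beta\in N:=E^\perp$. Take a subspace $U\supset N$ and put $F=U\cap E$, so that $U=F\oplus N$. Set $\iota=1/200$. Call positive integers $(K,D)$ *admissible* for $(S,U)$ if the translates of

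$$\{x+z:\ x\in F,\ z\in N,\ |x|\le\iota K/D,\ |z|\le\iota K\}$$

by $\mathbb Z^p\cap U$ cover $U$.

**Lemma 4** (the separating polynomial). *If $(K,D)$ is admissible, there is a polynomial $\Psi$ of size $CK$, nonnegative on $(0,\infty)^p$ and free of every $\mu_j$ with $e_j\perp U$, such that*

$$\Psi\le e^{CK}4^{-D}\ \text{ on }S\cap\mathcal B^+,\qquad \Psi\ge\operatorname{dist}(\cdot,S)^2\ \text{ on }\mathcal B^+.$$

*Proof.* *Step 1 (construction).* A *node* is an integer vector $k=K(x+z)$ with $x\in F$, $z\in N$ and $|x|,|z|\le1$. There are at most $(4K+1)^p$ nodes. Let

$$\Psi_0(\eta)=\min_Q\sum_{\text{nodes}}\big(e^{k\cdot(\eta-\beta)}-Q(x)\big)^2,$$

where $Q$ ranges over real polynomials on $F$ of degree at most $D$. This is the quadratic form of an orthogonal projector, evaluated at the vector $(e^{-k\cdot\beta}\mu^k)_k$. So $\Psi_0\prod_{j:\,e_j\not\perp U}\mu_j^{4K}$ is a nonnegative polynomial of size $CK$ in the permitted variables.

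For $\eta\in\mathcal B^+$ write $\eta-\beta=w+\nu$ with $w\in E$ and $\nu\in N$. Then $|\nu|=\operatorname{dist}(\eta,S)$ and $k\cdot(\eta-\beta)=Kx\cdot w+Kz\cdot\nu$. The degree-$D$ Taylor polynomial $\exp_D$ satisfies $|e^s-\exp_D(s)|\le2^{-D}e^{2|s|}$. When $\nu=0$, the choice $Q(x)=\exp_D(Kx\cdot w)$ gives $\Psi_0\le e^{CK}4^{-D}$.

*Step 2 (an interior peak).* Let $\nu\ne0$ and let $Q$ be a minimizer. The polynomial $f(x)=Q(x)\exp_D(-Kx\cdot w)-1$ has degree at most $2D$. At every node,

$$\big|f(x)-(e^{Kz\cdot\nu}-1)\big|\le\xi:=e^{CK}\big(\Psi_0(\eta)^{1/2}+2^{-D}\big).\tag{4}$$

Let $g(x)=f(x)(1-|x|^2)^{2D}$, and let $m$ be the maximum of $|g|$ on the unit ball of $F$. By (F1) on lines through the origin, on that ball

$$|f|\le4^{2D}\max_{|x|\le1/2}|f(x)|\le(16/3)^{2D}m.$$

So $|g|$ attains $m$ at some $x^*$ with $1-|x^*|^2\ge3/16$, which gives $|x^*|<0.91$. The degree of $g$ is at most $6D$. By (F1) on chords, $|\nabla g(x)|\le6Dm/\sqrt{1-|x|^2}\le20Dm$ for $|x|\le0.95$.

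*Step 3 (two nodes).* Admissibility gives a node with $|x-x^*|\le\iota/D$ and $|z+\iota\nu/|\nu||\le\iota$. There $|f(x)|\ge|g(x)|\ge m/2$ and $-2\iota|\nu|\le z\cdot\nu\le0$. By (4),

$$m\le4\iota K|\nu|+2\xi.$$

It also gives a node with $|x|\le\iota/D$ and $|z-\nu/(2|\nu|)|\le\iota$. There $(1-|x|^2)^{2D}\ge1/2$ and $z\cdot\nu\ge|\nu|/4$. By (4),

$$K|\nu|/4-\xi\le f(x)\le2m.$$

Together these give $K|\nu|\le25\xi$, so $|\nu|^2\le e^{CK}(\Psi_0+4^{-D})$. Take $\Psi=e^{C'K}(\Psi_0+4^{-D})\prod_{j:\,e_j\not\perp U}\mu_j^{4K}$ with $C'$ large. ∎

### A.4 From polynomials to counts

**Lemma 5** (transfer). *Let $\Psi$ have size $K$, depend only on $(\mu_j)_{j\in I}$, and be nonnegative on $(0,\infty)^p$. Suppose that for every $\eta\in\operatorname{supp}G'$,*

$$\Psi(\eta)\le\zeta\le1,\qquad\Psi(\eta-se_j)\ge1\quad\text{for all }j\in I,\ s\in[2B+1,2B+2].$$

*Then, with expectations under $(\theta,G)$,*

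$$\tau+\big\|\mathbb E[\Psi\mid Y]\big\|_{L^2}\le e^{CK}(H+\zeta+\tau^2).$$

*Proof.* *Step 1 (the dispersions).* Lemma 3 gives

$$\int\Psi\,dG\le\zeta+e^{CK}(H+\tau).\tag{5}$$

Choose $j\in I$ with $|\theta'_j-\theta_j|=\tau$. For an integer $M\ge1$, let

$$\chi(\mu_j)=\Big(\frac{e^B-\mu_j}{e^B-e^{-B}}\Big)^{MK},\qquad f=\Psi\chi.$$

Constants do not depend on $M$ until it is fixed below. The polynomial $f$ has size $CMK$. On $\mathcal B$ we have $0\le\chi\le1$ and $|\chi'|\le CMK$. Moreover $\chi$ decreases on $(0,e^B]$, and $\chi\ge e^{cMK}$ when $\mu_j\le e^{-B-1}$.

For $i\ne j$, $|\mathcal D_if|=|\chi\,\mathcal D_i\Psi|\le e^{CK}$ on $\mathcal B$. For the chosen gene,

$$\mathcal D_jf=\chi\,\mathcal D_j\Psi-\frac{\mu_j\chi'\Psi}{\theta_j}-\int_0^1\Psi(u\mu_j)\big[\chi(u\mu_j)-\chi(\mu_j)\big]\frac{u^{\theta_j-1}}{1-u}\,du.$$

The integrand is nonnegative. Keeping only $u\in[e^{-2B-2},e^{-2B-1}]$ shows that $-\mathcal D_jf\ge ce^{cMK}-Me^{CK}$ on $\operatorname{supp}G'$.

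Apply Lemma 3 to $f$, using $0\le f\le\Psi$ on $\mathcal B$ and (5). Moving the terms linear in $\tau$ to the left gives

$$\tau\,\big(ce^{cMK}-Me^{CK}\big)\le2\zeta+e^{CMK}(H+\tau^2).$$

Fix $M$ so large that the bracket on the left is at least 1 for every $K\ge1$. Then

$$\tau\le e^{CK}(H+\zeta+\tau^2).\tag{6}$$

*Step 2 (a difference operator).* Let $\theta''$ equal $\theta$ on $I$ and $\theta'$ elsewhere. Put $P=P_{\theta,G}$ and $Q=P_{\theta'',G'}$. The Fisher information for the dispersions is bounded on $\Theta\times\mathcal B$, and mixing contracts Hellinger distance. Hence $H(P,Q)\le H+C\tau$.

For $j\in I$ we have $\mu_j=\theta_jq_j/(1-q_j)$. Therefore

$$\widetilde\Psi:=\Psi\prod_{j\in I}(1-q_j)^K=\sum_{k\in\{0,\dots,K\}^I}\psi_kq^k,\qquad\sum_k|\psi_k|\le e^{CK},$$

and $e^{-CK}\Psi\le\widetilde\Psi\le\Psi$ on $\mathcal B$. By (3),

$$q^kP_{\theta,\eta}(y)=w_k(y)P_{\theta,\eta}(y+k),\qquad w_k(y)=\prod_{j\in I}\prod_{i<k_j}\frac{y_j+i+1}{y_j+i+\theta_j}\in[e^{-CK},e^{CK}].$$

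The same identity holds for $\theta''$, because only coordinates in $I$ are shifted. Define $\mathcal TP(y)=\sum_k\psi_kw_k(y)P(y+k)$. Then

$$\mathcal TP(y)=\int\widetilde\Psi\,P_{\theta,\eta}(y)\,dG\ge e^{-CK}\,\mathbb E[\Psi\mid y]\,P(y),\qquad\mathcal TQ(y)\le\zeta Q(y).\tag{7}$$

*Step 3 (summing over counts).* Let $d=|\sqrt P-\sqrt Q|$. The shift identity gives $P(y+k)\le e^{CK}P(y)$, and likewise for $Q$. So

$$|P-Q|(y+k)\le e^{CK}d(y+k)\big(\sqrt{P(y)}+\sqrt{Q(y)}\big).$$

Where $Q(y)\le4P(y)$, write $\mathcal TP=\mathcal TQ+\mathcal T(P-Q)$ in (7) and divide by $\sqrt{P(y)}$:

$$\mathbb E[\Psi\mid y]\sqrt{P(y)}\le e^{CK}\Big(\zeta\sqrt{P(y)}+\sum_kd(y+k)\Big).$$

Where $Q(y)>4P(y)$, this also holds, because $\sqrt{P(y)}\le d(y)$ and $\Psi\le e^{CK}$ on $\mathcal B$. Taking $\ell^2$ norms gives $\|\mathbb E[\Psi\mid Y]\|_{L^2}\le e^{CK}(\zeta+H+\tau)$. Combine this with (6). ∎

### A.5 Selection: no visible cell type is lost

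*Proof of Theorem 1.* We may take $\varepsilon\le1/2$ and $\rho\le1$. Only proper flats within distance 1 of $\mathcal B$ then matter, and they form a compact family. Fix one, $S_0=\beta+E$. Take $U$ from (F2), and let $I=\{j:e_j\notin E\}$. Since $U^\perp$ is the span of the integer vectors in $E$, we have $e_j\perp U$ exactly when $j\notin I$.

*Step 1 (one polynomial).* Fix a large integer $J$. By (F2), the sets $\{x+z:|x|<\iota/J,\ |z|<R\}$, $R>0$, project to an increasing open cover of the compact torus $U/(\mathbb Z^p\cap U)$. One of them therefore covers it. So $(K,JK)$ is admissible for all large $K$.

Let $\gamma=\frac12\min\{\Delta,\min_{j\in I}|\Pi_Ne_j|\}>0$. Fix such a $K$ with $e^K\ge\gamma^{-2}$, and put $\Psi_1=\Psi/\gamma^2$ with $\Psi$ from Lemma 4. Then $\Psi_1$ has size $CK$ and is at least 1 at points of $\mathcal B^+$ at distance at least $\gamma$ from $S_0$. For $J$ large, $\Psi_1<e^{-JK}$ on $S_0\cap\mathcal B^+$.

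By continuity there is $\rho_0\in(0,\gamma]$ such that $\Psi_1(\eta)\le e^{-JK}$ whenever $\eta\in\mathcal B$ is within $\rho_0$ of $S_0$. For such $\eta$, $j\in I$ and $s\in[2B+1,2B+2]$, the point $\eta-se_j$ lies in $\mathcal B^+$ at distance at least $\gamma$ from $S_0$.

*Step 2 (its powers).* Let $G'$ be supported within $\rho_0$ of $S_0$. Put $A=A_{3\Delta/4}(S_0)$ and $\delta=\tau+\mathcal V(A)^{1/2}$. For each integer $m\ge1$, $\Psi_1^m$ dominates the indicator of $A$. Lemma 5 gives

$$\delta\le e^{C_1Km}\big(H+e^{-JKm}+\delta^2\big),$$

where $C_1$ depends only on $(p,B,\Theta)$. We may thus assume that $J\ge2C_1/\varepsilon$. For $0<\delta<1$, take $m=\lceil2\log(1/\delta)/(JK)\rceil$ to get

$$\delta\le e^{C_1K}\delta^{-\varepsilon}(H+2\delta^2).$$

Hence $H\ge c\,\delta^{1+\varepsilon}$ when $\delta$ is below some $\delta_0>0$.

The set $A$ is separated from $\operatorname{supp}G'$ by at least $\Delta/4$. By Lemma 1, small $H$ forces both $\tau$ and $G(A)\ge\mathcal V(A)$ to be small. So $H$ is bounded below when $\delta\ge\delta_0$. Since $\delta$ is bounded, $H^2\ge c\,\mathcal V(A)^{1+\varepsilon}$ in all cases.

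*Step 3 (uniformity).* Suppose the distance functions of $S$ and $S_0$ differ by less than $\rho_0/2$ on $\mathcal B$. Then $A_\Delta(S)\subset A$, and Step 2 proves the claim for $S$ with $\rho=\rho_0/2$. Finitely many such neighborhoods cover the family of flats. ∎

*Proof of Theorem 2.* Work on the event of Lemma 2. Theorem 1, applied to $(\widehat S,\widehat\theta,\widehat G)$, gives for large $n$

$$\mathcal V(A_\Delta(\widehat S))\le\big(C(\log n)^{p+2}/n\big)^{1/(1+\varepsilon)}\le n^{-1+\varepsilon}.$$

The lower bound on $\widehat L$ follows from the definition of $L_\Delta$. Suppose an $\ell$-flat $S$ has $\mathcal V(A_0(S))\le1/n$. Proposition 1 gives a model on $S$ within squared Hellinger distance $4/n$ of the truth. Lemma 2(b) then gives $\widehat L\le\ell$. ∎

*Proof of Theorem 3.* We first show that

$$n\,\mathcal V(\{\eta^t\})=n^{v_t+o(1)}.\tag{8}$$

Write $y=x\log n$. Uniformly for bounded $x$, (3) gives $P_{\theta,\eta}(y)=n^{-x\cdot a(\eta)+o(1)}$. Balls of any fixed radius centered in the compact set $\operatorname{supp}G_0$ have mass bounded below. Hence $P_{\theta,G_0}(y)=n^{-h(x)+o(1)}$, again uniformly.

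The term indexed by $y$ in $n\mathcal V(\{\eta^t\})$ is therefore $n$ raised to the bracket in the definition of $v_t$, up to $o(1)$. That bracket is Lipschitz in $x$ and tends to $-\infty$ with $|x|$. There are $O((\log n)^p)$ terms with $|x|\le C$. For large $C$, the other terms contribute at most $n^{-3}$ to $\mathcal V(\{\eta^t\})$, which is at least $n^{-2}$. This proves (8).

By subadditivity, the types with $v_t<0$ have total visibility $o(1/n)$. Proposition 1 gives (b).

Under the hypothesis of (a), only these types can lie off $S^*$, so Theorem 2 gives $\widehat L\le L^*$. Choose $L^*+1$ points, affinely independent modulo $\mathbf 1$, from $\operatorname{supp}G_0$ and the types with $v_t>0$. For small $\varepsilon$ and any fixed $\Delta$, the $\Delta$-ball around each of them, and around each type with $v_t>0$, eventually has visibility above $n^{-1+\varepsilon}$. By Theorem 2, $\widehat S$ passes within $2\Delta$ of all these points. For small $\Delta$ this forces $\widehat L\ge L^*$, proving (a).

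For (c), put $s=x\cdot a(\eta^1)$ and $\bar r=\max(2,r)$. Since $h$ is positively homogeneous,

$$v_1=\max_{s\ge0}\min\{2b_1-1+(r-2)s,\ b_1-s\}=\frac{\bar r\,b_1-1}{\bar r-1}.\qquad∎$$

### A.6 The price of an unknown background

Constants may now depend on the fixed objects in Theorem 4.

**Almost every flat is generic.** For $\alpha$ in a bounded set of $L\times p$ matrices, $\{|\alpha k|\le u\}$ has measure at most $C(u/|k|)^L$. With $u=|k|^{1-1/\kappa}\log^{-2}(2+|k|)$, this is $C|k|^{-(p-1)}\log^{-2L}(2+|k|)$. It is summable over $\Lambda\setminus\{0\}$, since $\Lambda$ has rank $p-1$. Almost every $\alpha$ also has $\alpha k\ne0$ for all these $k$. Borel–Cantelli and $|\alpha k|\le\|\alpha\|\,|\Pi_Ek|$ give (2). The event $e_j\in E$ is null because $L+1<p$.

*Proof of Theorem 4(a).* Work on the event of Lemma 2 and suppose that $\widehat L\le L$. Enlarge $\widehat S$ to an $L$-flat if necessary, with direction space $\widehat E$. Let $H$ be the Hellinger error of the fit, and put

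$$\delta=\max_j|\widehat\theta_j-\theta_j|+\int\operatorname{dist}(\eta,\widehat S)^2\,dG.$$

By Lemma 1, $\delta=o(1)$. The residual of $\eta$ from $\widehat S$ is an affine function of $\eta$, constant along $\mathbf 1$. On the finite-dimensional space of such functions on $S$, the $L^2(G_0)$ seminorm is a norm. Since $G\ge G_0/2$,

$$\|\Pi_{\widehat E}-\Pi_E\|+\sup_{\mathcal B}\big|\operatorname{dist}(\cdot,\widehat S)-\operatorname{dist}(\cdot,S)\big|\le C\sqrt\delta.\tag{9}$$

In particular $\delta\ge\pi_n\Delta^2/4$ for large $n$. Set

$$\lambda=\log(1/\delta)\le\log n,\qquad K=\lceil\lambda^\kappa(\log\lambda)^{2L+1}\rceil,\qquad D=\lceil2\lambda\rceil.$$

We claim that $(K,D)$ is admissible for $(\widehat S,\mathbf 1^\perp)$. For $2\le R\le K$, let $\sigma=c_0R^{1-1/\kappa}\log^{-2}R$. Let $\mathcal C=\{x+z:|x|\le\sigma,\ |z|\le R\}$ in the decomposition of $\mathbf 1^\perp$ associated with $\widehat S$. A point $k\in\Lambda\cap\mathcal C$ has $|k|\le2R$. By (9) it has $|\Pi_Ek|\le\sigma+CRe^{-\lambda/2}\le2\sigma$. For small $c_0$, (2) forces $k=0$.

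Also $\operatorname{vol}\mathcal C\ge c\log^{-2L}R$. By (F3), the translates of $M\mathcal C$ cover $\mathbf 1^\perp$, where $M=C\log^{2L}K$. Choose $R=\iota K/M\ge c\lambda^\kappa\log\lambda$. Then $R/\sigma\ge R^{1/\kappa}\ge D$ for large $n$, so $M\sigma\le\iota K/D$. This proves the claim.

By (9) and genericity, every $e_j$ is at distance at least a constant $\gamma\in(0,1]$ from $\widehat E$. Apply Lemma 5 to $\Psi/\gamma^2$, with $\Psi$ from Lemma 4 and $I$ the set of all genes. Since $\int\Psi\,dG\le\|\mathbb E[\Psi\mid Y]\|_{L^2}$ and $4^{-D}\le\delta^2$, we obtain $\delta\le e^{CK}(H+2\delta^2)$. As $K=o(\lambda)$,

$$\delta\le2e^{CK}H=o(\pi_n^+).$$

This contradicts $\delta\ge\pi_n\Delta^2/4$. ∎

The converse needs a bound on the coefficients of an exponential sum. Let $F=E\cap\mathbf 1^\perp$.

**Lemma 6** (exponential sums). *Assume (2). If $d\ge1$ and $\varphi(w)=\sum_k\varphi_ke^{k\cdot w}$, summed over $k\in\mathbb Z_{\ge0}^p$ with $\sum_jk_j=d$, then*

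$$\max_k|\varphi_k|\le\exp\{Cd^{1/\kappa}\log^4(2d+2)\}\sup_{w\in F,\,|w|\le1}|\varphi(w)|.$$

*Proof.* Identify $F$ with $\mathbb R^L$. The frequencies $\Pi_Fk$ have norm at most $d$. By (2), they are $c\sigma d$-separated, where $\sigma=d^{-1/\kappa}\log^{-2}(2d+2)$. Let $D=\lceil C_2\sigma^{-1}\log(2d+2)\rceil\ge d$, and let $z_k=\exp(\Pi_Fk/(2D))$ coordinatewise.

The distances between distinct $z_k$ lie in $[s\omega,\omega]$, where $\omega=Cd/D$ and $s=c\sigma\le1$, with constants independent of $C_2$. Let $k^*$ maximize $|\varphi_k|$. With $T_D$ the Chebyshev polynomial, set

$$Q(z)=\frac{T_D(1+s^2-|z-z_{k^*}|^2/\omega^2)}{T_D(1+s^2)}=\sum_mQ_mz^m.$$

Then $Q(z_{k^*})=1$. For $k\ne k^*$ and $C_2$ large, $|Q(z_k)|\le2(1+s)^{-D}\le\frac12(d+1)^{-p}$. Also $\deg Q\le2D$ and $\sum_m|Q_m|\le(CD)^{2D}$. Therefore

$$\tfrac12|\varphi_{k^*}|\le\Big|\sum_k\varphi_kQ(z_k)\Big|=\Big|\sum_mQ_m\,\varphi\big(m/(2D)\big)\Big|\le(CD)^{2D}\sup_{|w|\le1}|\varphi(w)|.\qquad∎$$

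*Proof of Theorem 4(b) and (c).* *Step 1 (analytic continuation).* The hypothesis on $\eta^*$ allows a choice of $\bar q_j$ with

$$\max\{q_j(\eta^\circ),q_j(\eta^*)\}<\bar q_j<\sqrt{q_j(\eta^\circ)}.$$

Take the closed ball so small that $\bar q_j^2<q_j<\bar q_j$ on it. Let $\Omega=\{\mu\in\mathbb C^p:|\mu_j/(\mu_j+\theta_j)|<\bar q_j\text{ for all }j\}$. This is a product of discs containing $0$ and $\mu^*=e^{\eta^*}$.

Let $P_0=P_{\theta,G_0}$ and $\|u\|_*^2=\sum_y|u(y)|^2/P_0(y)$. Formula (3) extends holomorphically to $\mu\in\Omega$. Its norm $\|\cdot\|_*$ is bounded there, because $\bar q_j^2/\min q_j<1$, the minimum being over the ball. So for real $g$ with $\sum_yg^2P_0\le1$, the function $f_g(\mu)=\sum_yg(y)P_{\theta,\eta}(y)$ extends holomorphically to $\Omega$ and is bounded by $C$.

*Step 2 (duality).* Let $\pi\le1/4$. The set $\{\int\phi P_{\theta,\eta}\,dG_0:\|\phi\|_\infty\le1/(4\pi)\}$ is convex and weakly compact in the Hilbert space with norm $\|\cdot\|_*$. Its support function at $g$ is $\|f_g\|_{L^1(G_0)}/(4\pi)$. Its distance from $P_{\theta,\eta^*}-P_0$ is thus attained, and equals

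$$\sup_g\Big\{f_g(\mu^*)-\int f_g\,dG_0-\frac{\|f_g\|_{L^1(G_0)}}{4\pi}\Big\}\ \le\ \xi:=\sup\big\{|f_g(\mu^*)|:\|f_g\|_{L^1(G_0)}\le C\pi\big\}.$$

Let $\phi$ attain the distance and put $\bar\phi=\int\phi\,dG_0$. Summing the residual over $y$ gives $|\bar\phi|\le\xi$. The measure $G'=(1+\pi(\phi-\bar\phi))G_0$ is a population on the ball, and $G'\ge G_0/2$. For $G=(1-\pi)G_0+\pi\delta_{\eta^*}$,

$$H^2(P_{\theta,G},P_{\theta,G'})\le2\|P_{\theta,G}-P_{\theta,G'}\|_*^2\le8\pi^2\xi^2.\tag{10}$$

If the ball is $p$-dimensional, (F4) gives $\xi\le C\pi^c$. Then (10) is $o(1/n)$ at $\pi=n^{-1/2+c'}$ for small $c'>0$. This proves (c).

*Step 3 (the ball in $S$).* Let $\|f_g\|_{L^1(G_0)}\le C\pi$, and consider $(s,w)\mapsto f_g(se^{\eta^\circ+w})$ for $s\in\mathbb C$ and $w$ in the complexification of $F$. Its domain is connected, since $\Omega$ is convex and contains $0$. For a small $s_0>0$, (F4) bounds it by $C\pi^c$ on $\{|s|\le s_0\}\times\{w\in F:|w|\le1\}$.

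Write $f_g=\sum_kf_k\mu^k$ near $0$. The coefficient of $s^d$ is the sum of $f_ke^{k\cdot\eta^\circ}e^{k\cdot w}$ over $k$ of degree $d$. By Cauchy's inequality it is at most $C\pi^cs_0^{-d}$. So $|f_0|\le C\pi^c$, and for degree $d\ge1$ Lemma 6 gives

$$|f_k|\le\pi^c\exp\{Cd^{1/\kappa}\log^4(2d+2)\}.$$

Let $\lambda=\log(1/\pi)$ and $K=\lfloor\lambda^\kappa/\log^4\lambda\rfloor$. Since $\kappa<1$, we have $K^{1/\kappa}\log^4K=o(\lambda)$. For small $\pi$, all coefficients of degree at most $K$ are therefore at most $\pi^{c/2}$. Those of any degree $d$ are at most $C^{d+1}$, by Cauchy's inequality on $\Omega$.

Hence $|f_g|\le C2^{-K}$ on a fixed small polydisc around $0$. A second use of (F4) gives $\xi\le Ce^{-cK}$. At $\pi=\pi_n^-$ we have $\lambda\asymp\log n$, and $2L+3>4$. So $n\pi^2\xi^2\to0$, and (10) proves (b). ∎

### A.7 Scope: what is not claimed

(i) *RIPPLE's own fit.* The upper bounds concern the exact likelihood rule (1), for which we give no efficient algorithm. The lower bounds apply to every method, RIPPLE included.

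(ii) *Numerical guarantees.* The constants and the threshold in (1) grow with $p$, and are not claimed to be informative at present atlas sizes.

(iii) *Shrinking separation.* Theorems 1 and 2 hold for each fixed $\Delta$. They give no rate for a type that approaches the flat as $n$ grows.

(iv) *Other models.* The exponent $r$ reflects NB tails, so the likelihood must be correctly specified. Covariates other than the two intercepts are not treated.
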